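\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\bf A short proof of the convergence of discrete distributed optimal controls for an elliptic obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Olgu\'in--Tarzia, arXiv:1412.6500, a mixed boundary value problem with zero obstacle, internal energy $g$ and cost $\frac12\|u_g\|_{L^2}^2+\frac M2\|g\|_{L^2}^2$ was discretized by linear finite elements on a polyhedral domain. Every choice of discrete optimal controls and states was shown to converge strongly to the continuous optimal control and state. We give a simpler proof of this theorem. As in that paper, the finite element spaces must approximate the space of test functions, which they do for regular triangulations fitted to the Dirichlet boundary. We drop the complementarity condition. This leaves the optimum unchanged and makes it the point of least norm of a convex set, so it is unique. One weak limit in a linear inequality then gives both its existence and the strong convergence. The argument invokes no compact embedding and no regularity of the state.
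\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$ be a bounded Lipschitz domain, and let its boundary be split into disjoint parts $\Gamma_1$ and $\Gamma_2$, the first of positive measure. Given an internal energy $g\in L^2(\Omega)$, a constant temperature $b>0$ and a heat flux $q\in L^2(\Gamma_2)$, the obstacle problem $(S)$ reads formally
\begin{equation*}
\min\{u,\,-\Delta u-g\}=0\ \text{ in }\Omega,\qquad u=b\ \text{ on }\Gamma_1,\qquad -\frac{\partial u}{\partial n}=q\ \text{ on }\Gamma_2 .
\end{equation*}
Its precise meaning is the variational inequality: find $u_g\in K$ with
\begin{equation}\label{VI}
a(u_g,v-u_g)\ge L_g(v-u_g)\qquad\forall\, v\in K,
\end{equation}
where
\begin{gather*}
V=H^1(\Omega),\qquad H=L^2(\Omega),\qquad V_0=\{v\in V:\ v|_{\Gamma_1}=0\},\\
K=\{v\in b+V_0:\ v\ge0\text{ in }\Omega\},\\
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad L_g(v)=(g,v)_H-\int_{\Gamma_2}qv\,ds .
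\end{gather*}
Poincar\'e's inequality provides $\lambda>0$ with
\begin{equation}\label{coer}
a(v,v)\ge\lambda\|v\|_V^2\qquad\forall\, v\in V_0 .
\end{equation}
By the Lions--Stampacchia theorem \cite{KS,LS}, the inequality \eqref{VI} has exactly one solution, and this remains true when $K$ is replaced by any nonempty closed convex subset of $b+V_0$. For a constant $M>0$, the following control problem was studied in \cite{BT}.

\medskip
\noindent Problem $(P)$: Find $g_{op}\in H$ that minimizes over $H$ the functional
\begin{equation}\label{J}
J(g)=\frac12\|u_g\|_H^2+\frac M2\|g\|_H^2 .
\end{equation}

For the uniqueness of optimal controls of obstacle problems we refer to \cite{BT,CW,Mignot}, and for their numerical analysis to \cite{ADH,HR,MT,OT,OT2}. The main theorem of Olgu\'in and Tarzia \cite[Theorem 3.2]{OT} concerns the discretization of $(P)$ by linear finite elements. It states that the discrete optimal controls converge in $H$ to $g_{op}$ and that their states converge in $V$ to $u_{g_{op}}$. Their argument passes to a weak limit in the variational inequality three times: to obtain discrete optimal controls, to treat a fixed control, and to treat the optimal controls. The quadratic terms are handled by compact embeddings and lower semicontinuity. The last limit is identified by the existence and uniqueness theorem of \cite{BT}, which rests on Mignot's convexity inequality for the map $g\mapsto u_g$ \cite{Mignot}. The same compactness method is applied to other perturbations in \cite{BT,ST}.

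Our aim is to prove the theorem of \cite{OT}, in the same finite element setting (see Section 2), without any of these three limits and without the theorem of \cite{BT}. The point is that a weak limit of discrete optimal states only has to be recognized as a \emph{supersolution}, and this is a linear condition. A supersolution costs at least as much as the true state, so optimality does the rest.

The tools are classical. That the solution of an obstacle problem is its least supersolution is found in \cite[Chapter II, Section 6]{KS}, and the use of order to make $(P)$ convex goes back to \cite{Mignot}. Related reformulations appear in \cite{ALY}, where the control is the obstacle, and in \cite{CW}, where $H^2$ regularity is used to pass to a state-constrained problem for the Poisson equation. Our contribution is to carry out the convergence proof on the convex set of supersolutions, which we have not seen done elsewhere.

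In Section 2 we describe the discrete state problem and prove two standard lemmas about it. In Section 3 we relax $(P)$ to a least norm problem and prove the theorem.

\section{Discretization of the state problem}

From now on $\Omega$ is polyhedral and $(\tau_h)$ is a regular family of triangulations of $\Omega$ by simplices of diameter at most $h$ \cite{Ciarlet}. Let $V_h$ be the space of continuous functions that are affine on each simplex, and put $V_{h0}=V_h\cap V_0$ and $K_h=V_h\cap K$. The discrete state $u_{hg}\in K_h$ is the unique solution of
\begin{equation}\label{VIh}
a(u_{hg},v_h-u_{hg})\ge L_g(v_h-u_{hg})\qquad\forall\, v_h\in K_h .
\end{equation}
We assume throughout the basic approximation property
\begin{equation}\label{dens}
\lim_{h\to0^+}\operatorname{dist}_V(\varphi,V_{h0})=0\qquad\forall\,\varphi\in V_0 .
\end{equation}
We also use the usual properties of $v^+=\max\{v,0\}$: the map $v\mapsto v^+$ is continuous from $V$ to $V$, it commutes with the trace, and $a(v,v^+)=a(v^+,v^+)$ \cite{KS,MM}.

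\medskip
\noindent\textbf{Remark 1}: Property \eqref{dens} does not restrict the setting of \cite{OT}. It is taken for granted there that every element of $K$ is a limit of elements of $K_h$, and applying this to $b+\varphi^+$ and $b+(-\varphi)^+$ gives \eqref{dens}. The property holds whenever $\Gamma_1$ is a union of boundary faces of each $\tau_h$. Indeed, the Scott--Zhang operators $I_h:V\to V_h$ \cite{SZ} can then be chosen to map $V_0$ into $V_{h0}$. They are uniformly bounded and satisfy $\|v-I_hv\|_V\le Ch\|v\|_{H^2(\Omega)}$ on the dense subspace $H^2(\Omega)$, so $I_hv\to v$ for all $v\in V$.

\medskip
For a constant $c\ge0$ let $K^c=\{v\in c+V_0:\ v\ge0\}$. Thus $K^b=K$, and $K^0$ is the cone of nonnegative test functions. Results like the next two lemmas are well known (see \cite{Falk,Glowinski} and \cite[Section 2]{OT}). We prove them to keep the paper self-contained.

\begin{lemma}\label{approx}
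For every $v\in K^c$ there are $v_h\in V_h\cap K^c$ with $v_h\to v$ in $V$ as $h\to0^+$.
\end{lemma}

\begin{proof}
Let $z\in C^\infty(\mathbb{R}^n)$ be nonnegative and equal to $c$ near $\overline{\Gamma}_1$. Its nodal interpolant lies in $V_h\cap K^c$ for small $h$, and differs from $z$ by $O(h)$ in $V$ \cite{Ciarlet}. So it suffices to approximate $v$ by such functions $z$.

By \eqref{dens}, $v-c$ is a limit in $V$ of Lipschitz functions $w$ that vanish on $\Gamma_1$. Extend $w$ to a Lipschitz function on $\mathbb{R}^n$. For $\varepsilon>0$ the function
\[
\bigl(c+(w-\varepsilon)^+-(-w-\varepsilon)^+\bigr)^+
\]
is Lipschitz, nonnegative and equal to $c$ near $\overline{\Gamma}_1$. It tends to $v^+=v$ in $V$ when first $\varepsilon\to0$ and then $w\to v-c$. Mollifying it gives the required $z$.
\end{proof}

\begin{lemma}\label{state}
For all $f,g\in H$:
\begin{enumerate}
\item[a)] $\|u_{hf}-u_{hg}\|_V\le\lambda^{-1}\|f-g\|_H$ for every $h$;
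\item[b)] $u_{hg}\to u_g$ in $V$ as $h\to0^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Test the inequality \eqref{VIh} for each of the two states with the other state, and add. For $e=u_{hf}-u_{hg}\in V_0$ this gives $\lambda\|e\|_V^2\le a(e,e)\le(f-g,e)_H$.

b) The energy $E(v)=\frac12a(v,v)-L_g(v)$ satisfies
\[
E(v)-E(w)=\tfrac12a(v-w,v-w)+\bigl[a(w,v-w)-L_g(v-w)\bigr].
\]
By Lemma \ref{approx}, choose $v_h\in K_h$ with $v_h\to u_g$ in $V$. The bracket is nonnegative for $(v,w)=(u_{hg},u_g)$ by \eqref{VI}, and for $(v,w)=(v_h,u_{hg})$ by \eqref{VIh}. Hence
\[
\tfrac\lambda2\|u_{hg}-u_g\|_V^2\le E(u_{hg})-E(u_g)\le E(v_h)-E(u_g)\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Discretization and relaxation of the optimal control problem}

The discrete problem $(P_h)$ is to minimize over $H$ the functional
\begin{equation}\label{Jh}
J_h(g)=\frac12\|u_{hg}\|_H^2+\frac M2\|g\|_H^2 .
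\end{equation}
Let $N$ be the Hilbert norm on $H\times H$ given by
\[
N(u,g)^2=\frac12\|u\|_H^2+\frac M2\|g\|_H^2 ,
\]
so that $J(g)=N(u_g,g)^2$ and $J_h(g)=N(u_{hg},g)^2$. Put $m=\inf_H J$. We enlarge the set of pairs $(u_g,g)$ to the set of supersolution pairs
\begin{equation}\label{C}
\mathcal C=\bigl\{(u,g)\in K\times H:\ a(u,\varphi)\ge L_g(\varphi)\quad\forall\,\varphi\in K^0\bigr\}.
\end{equation}
This set is convex. Taking $v=u_g+\varphi$ in \eqref{VI} shows that it contains every pair $(u_g,g)$.

\begin{lemma}\label{relax}
The set $\mathcal C$ has the following properties:
\begin{enumerate}
\item[a)] $N(u,g)^2\ge J(g)\ge m$ for all $(u,g)\in\mathcal C$;
\item[b)] at most one $x\in\mathcal C$ satisfies $N(x)^2=m$. In particular, $(P)$ has at most one solution.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $\varphi=(u_g-u)^+\in K^0$. Testing \eqref{VI} with $u_g-\varphi=\min\{u_g,u\}\in K$ and using \eqref{C}, we get $a(u_g,\varphi)\le L_g(\varphi)\le a(u,\varphi)$. Thus $a(\varphi,\varphi)=a(u_g-u,\varphi)\le0$, and $\varphi=0$ by \eqref{coer}. Therefore $0\le u_g\le u$, and so $\|u_g\|_H\le\|u\|_H$.

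b) If $x$ and $y$ are two such points, their midpoint lies in $\mathcal C$. The parallelogram law and a) give $N(x-y)^2=4m-4N\bigl(\frac{x+y}2\bigr)^2\le0$.
\end{proof}

\begin{theorem}\label{main}
Let $\Omega$, $(\tau_h)$ be as in Section 2, with property \eqref{dens}, and let $b>0$, $M>0$ and $q\in L^2(\Gamma_2)$. Then:
\begin{enumerate}
\item[a)] Problem $(P_h)$ has a solution for every $h$.
\item[b)] Problem $(P)$ has exactly one solution $g_{op}$. For every choice of solutions $g_{op_h}$ of $(P_h)$,
\[
\lim_{h\to0^+}\|g_{op_h}-g_{op}\|_H=0
\qquad\text{and}\qquad
\lim_{h\to0^+}\|u_{h\,g_{op_h}}-u_{g_{op}}\|_V=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) Replacing $g$ by its $H$-orthogonal projection onto $V_h$ does not change \eqref{VIh} and does not increase $\|g\|_H$. It is therefore enough to minimize $J_h$ over the finite-dimensional space $V_h$. There it is coercive, and it is continuous by Lemma \ref{state}~a).

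\smallskip
b) Write $g_h=g_{op_h}$, $u_h=u_{hg_h}$ and $x_h=(u_h,g_h)$. For each $g\in H$ we have $N(x_h)^2\le J_h(g)$, and $J_h(g)\to J(g)$ by Lemma \ref{state}~b). Hence
\begin{equation}\label{limsup}
\limsup_{h\to0^+}N(x_h)^2\le m .
\end{equation}
So $\|g_h\|_H$ stays bounded as $h\to0^+$. By Lemma \ref{state} with $g=0$, so does $\|u_h\|_V\le\|u_{h0}\|_V+\lambda^{-1}\|g_h\|_H$. Every sequence $h\to0^+$ thus has a subsequence along which $x_h$ converges weakly in $V\times H$ to some $x=(u,f)$. Since $K$ is closed and convex, $u\in K$.

Given $\varphi\in K^0$, Lemma \ref{approx} provides $\varphi_h\in V_h\cap K^0$ with $\varphi_h\to\varphi$ in $V$. Testing \eqref{VIh} with $u_h+\varphi_h\in K_h$ gives
\[
a(u_h,\varphi_h)\ge(g_h,\varphi_h)_H-\int_{\Gamma_2}q\varphi_h\,ds .
\]
As $\varphi_h$ converges strongly, the limit of this inequality is $a(u,\varphi)\ge L_f(\varphi)$. Thus $x\in\mathcal C$.

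Along the subsequence, weak convergence gives $N(x_h-x)^2=N(x_h)^2-N(x)^2+o(1)$. By \eqref{limsup} and Lemma \ref{relax}~a),
\begin{equation}\label{key}
0\le\limsup N(x_h-x)^2\le m-N(x)^2\le m-J(f)\le0 .
\end{equation}
Hence $f$ solves $(P)$, and $g_h\to f$ strongly in $H$ along the subsequence. By Lemma \ref{relax}~b), $f$ is the only solution $g_{op}$ of $(P)$. The limit therefore does not depend on the subsequence, and $g_h\to g_{op}$ as $h\to0^+$. Finally, by Lemma \ref{state},
\[
\|u_h-u_{g_{op}}\|_V\le\lambda^{-1}\|g_h-g_{op}\|_H+\|u_{h\,g_{op}}-u_{g_{op}}\|_V\longrightarrow0 .\qedhere
\]
\end{proof}

\noindent\textbf{Remark 2}: The quadratic terms $a(u_h,u_h)$ and $(g_h,u_h)_H$, for which \cite{OT} needs lower semicontinuity and the compactness of $V\subset H$, do not appear when the test function is $u_h+\varphi_h$. Also, the comparison in Lemma \ref{relax} is made only for the continuous problem. We therefore need no discrete maximum principle, and no convexity or uniqueness for $(P_h)$.

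\section{Conclusions}

Problem $(P)$ amounts to finding the point of least norm in the convex set of supersolution pairs. Under the approximation property \eqref{dens}, the weak limits of the discrete optimal pairs lie in this set, and the discrete norms do not exceed the least norm in the limit. The chain \eqref{key} then yields at once the existence of the optimal control and the strong convergence proved in \cite{OT}. The argument uses that the cost increases with the nonnegative state, so we make no claim for a tracking term $\|u_g-z_d\|_H^2$ with an arbitrary target $z_d$. Like the original theorem, it gives no rate of convergence.

\end{document}
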